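\documentclass[11pt,oneside]{amsart}
\usepackage[authoryear]{natbib}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\E{\mathbb E}\def\P{\mathbb P}\def\C{\mathbb C}\def\R{\mathbb R}\def\Z{\mathbb Z}
\def\G{\mathcal G}\def\F{\mathcal F}\def\D{\mathcal D}
\def\eps{\varepsilon}\def\tr{\operatorname{Tr}}\def\op{\mathrm{op}}
\def\TV{\operatorname{TV}}\def\diag{\operatorname{diag}}
\def\<{\langle}\def\>{\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title[Minimax risk for determinantal projection processes]{The minimax risk for estimating a determinantal projection process on a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $n$ independent copies of a determinantal process whose kernel is an orthogonal projection of rank $k$ in $\C^p$. We prove that the minimax risk for estimating its distribution under the squared Hellinger loss is of order $\min\{1,k(p-k)/n\}$, with universal constants, for all $1\le k<p$ and all $n\ge1$. This confirms a conjecture of Baraud. The estimator is robust to misspecification, but it is not computationally efficient. The main step is an identifiability theorem that needs no genericity assumption: the projections whose distributions lie in a Hellinger ball of small universal radius form at most $e^{Ck(p-k)}$ clusters of Hilbert--Schmidt diameter at most one.
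\end{abstract}

\maketitle

\section{Introduction}
How many observations does it take to learn the distribution of a determinantal process? Prompted by Diaconis, \citet{B13} gave a first answer. For the class $\D_{p,k}$ of projection processes of rank $k$ on $p$ points, he bounded the squared Hellinger risk by $Ckp\log n/n$ and conjectured that the logarithm could be removed. The best bound we know of is in \citet[Corollary~1]{B26}. It concerns real kernels and is of order $k(p-k)\log(e+n/p)/n$. For $k\le p/2$, it is uninformative until $n$ is of order $kp\log k$. In this paper we prove the conjecture for every $k$, $p$ and $n$. The minimax risk over $\D_{p,k}$ is of order $1\wedge k(p-k)/n$, so that a constant number of observations per parameter is enough.

Counting parameters does not give this result. The Hellinger distance is bounded by the Hilbert--Schmidt distance between kernels, but about $e^{Ckp\log k}$ balls of unit radius are needed to cover the projections. Removing the logarithm calls for some converse inequality, and a literal converse is false: distant kernels may define the same process. Even for real kernels and up to changes of signs, the difficulty of recovering a kernel depends on the cycles of its graph and can be exponential in the dimension \citep{BMRU,UBMR}. For complex kernels, \citet{AG} describe the additional obstacles that come from phases. They study the same model, as the law of the positions of free fermions, and learn it with the help of measurements in other bases. Here only the positions are observed.

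We establish a converse in the form of a list. Knowing the distribution up to a small constant determines the kernel up to a constant, apart from $Ckp$ bits. Its proof conditions the process on more and more information until only $m$ points remain undecided. A suitable order of conditioning acts almost linearly on the kernels and almost preserves their distances. The cumulants of order four then describe the conditional kernel with $o(m^2)$ bits, and this saving can be carried back to the original kernel. Our estimator applies the converse to noisy versions of the data, with less and less noise.

The results are restricted to projection kernels and finite ground sets. The constants are very large, and the estimator searches through sets of exponential size. For an introduction to determinantal processes, see \citet{HKPV}.

Section~\ref{s:back} contains the notation and some standard facts. Our results on the Hellinger distance are stated in Section~\ref{s:hell}, and those on estimation in Section~\ref{s:stat}. The proofs are gathered in Section~\ref{s:proofs}.

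\section{The background}\label{s:back}
\subsection{Notations and conventions}
The letter $C$ denotes positive universal constants that may change from line to line. For matrices and vectors, $\<A,B\>=\Re\tr(A^*B)$, $\|A\|$ is the associated norm and $\|A\|_\op$ the operator norm. Balls and diameters of sets of matrices refer to $\|\cdot\|$ unless otherwise stated. A set \emph{splits into} $M$ sets if it is the union of at most $M$ of them. We identify subsets of $\{1,\dots,p\}$ with vectors $x\in\{0,1\}^p$. For a $p\times k$ matrix $V$, $V_x$ consists of the rows in $x$, and $\wedge V=(\det V_x)_{|x|=k}$, so that $\|\wedge V\|^2=\det V^*V$. The Hellinger distance is $h(P,Q)=\|\sqrt P-\sqrt Q\|/\sqrt2$. It compares with total variation through $h^2\le\TV\le\sqrt2h$.

\subsection{The probabilistic background}
A \emph{kernel} is a Hermitian matrix $K$ with $0\le K\le I$. Its determinantal distribution $\Pi_K$ is defined by $\Pi_K(x\supset J)=\det K_{J,J}$ for all $J$. Any Hermitian matrix that satisfies this identity for some probability is a kernel, and it is a projection exactly when $|x|$ is almost surely constant \citep{HKPV}. Let $\G$ be the set of orthogonal projections of rank $k$ in $\C^p$ and $\D_{p,k}=\{\Pi_K,\ K\in\G\}$. If the $k$ columns of $V$ span the range of $K\in\G$, then $\Pi_K=|\wedge V|^2/\|\wedge V\|^2$. Taking complements replaces $K$ by $I-K$. Except in the statement of Theorem~\ref{t:main}, we therefore assume and write
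\[
1\le k\le p/2,\qquad d=kp.
\]

Let $K=\Phi\Phi^*$ and $K'$ belong to $\G$, with $\Phi^*\Phi=I_k$. Using principal angles, we can write $K'=\Phi'\Phi'^*$ with $\|\Phi'-\Phi\|\le\|K'-K\|$. The inequality $h^2\le1-|\det\Phi^*\Phi'|$ of \citet{B13} gives
\begin{equation}\label{e:lip}
h^2(\Pi_K,\Pi_{K'})\le\tfrac12\|K-K'\|^2=\|(I-K')K\|^2.
\end{equation}
The usual volume argument, applied to the matrices $\Phi$, shows the following.
\begin{itemize}
\item[(V1)] A subset of $\G$ of diameter at most $t$ splits into $e^{Cd}$ sets of diameter at most $t/2$.
\item[(V2)] $\G$ splits into $e^{Cd}$ sets of diameter at most $1/4$ in operator norm.
\end{itemize}

For $0\le s\le k/4$, the \emph{noise of level $s$} deletes each point of $x$ with probability $s/k$ and inserts each other point with probability $s/p$, independently. Equivalently, each coordinate is replaced with probability $\varrho=s/k+s/p\le3/8$ by a Bernoulli variable of mean $k/(k+p)$. A higher level of noise can thus be simulated from a lower one. The noise turns $\Pi_K$ into the determinantal distribution
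\[
\Pi^s_K=\Pi_{K^{(s)}},\qquad K^{(s)}=(1-\varrho)K+(s/p)I.
\]

\section{Hellinger distance and determinantal processes}\label{s:hell}
\subsection{The case of a general kernel}
The set of $m\times m$ kernels has dimension $m^2$ and diameter $\sqrt m$. At that scale, the distribution leaves only $o(m^2)$ bits undetermined.

\begin{prop}\label{p:comp}
Let $Q$ be a probability on $\{0,1\}^m$ and $\eps>0$. The kernels $K$ with $h(\Pi_K,Q)\le\eps$ can be covered by $\exp(Cm^{2-1/17})$ balls of radius $C(\sqrt m\,\eps^{1/4}+m^{-2})$.
\end{prop}

\subsection{The case of a projection}
For projections, this saving persists at much smaller scales. The next statement should be compared with (V1).

\begin{prop}\label{p:half}
There is a universal $\delta\in(0,1)$ with the following property. Let $0\le s\le k/4$, $\eps>0$, $t>0$ and an integer $m_0$ satisfy
\[
1/\delta\le m_0\le k,\qquad t\ge1/m_0,\qquad s\le t^2\le\delta m_0,\qquad \sqrt{m_0}\,\eps^{1/8}\le\delta t .
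\]
Let $\F\subset\G$ have diameter at most $t$, and at most $1/4$ in operator norm. Assume that $h(\Pi^s_K,Q)\le\eps$ for some probability $Q$ and all $K\in\F$. Then $\F$ splits into $\exp(Cd\,m_0^{-1/30})$ sets of diameter at most $t/2$.
\end{prop}

These costs are summable over dyadic values of $t$, which leads to our converse of \eqref{e:lip}. In the two theorems of this section, $\eps_0>0$ is a small universal constant.

\begin{thm}\label{t:list}
Let $k\le p/2$, $0\le s\le k/4$ and $0<\eps\le\eps_0$. For every probability $Q$, the set $\{K\in\G,\ h(\Pi_K^s,Q)\le\eps\}$ splits into $e^{Ckp}$ sets of diameter at most $\max\{\sqrt s,\ \eps^{1/24},\ 1/k\}$.
\end{thm}

\subsection{Entropy bounds}
Noise of level $s$ hides most of the details below the scale $\sqrt s$.

\begin{prop}\label{p:round}
Let $0<s\le k/4$ and $0<\eta<1$. A subset of $\G$ of diameter at most $3\sqrt s$ splits into $(C/\eta)^{4d}$ sets, on each of which $\TV(\Pi^s_K,\Pi^s_{K'})\le\eta$.
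\end{prop}

Without noise, we obtain a bound at all scales below $\eps_0$.

\begin{thm}\label{t:loc}
Let $k\le p/2$ and $0<\eps\le\eps_0$. An $\eps/2$-separated subset of $(\D_{p,k},h)$ that lies in a Hellinger ball of radius $\eps$ has at most $e^{Ckp}$ elements.
\end{thm}

Hence the balls of radius $\eps_0$ of $\D_{p,k}$ have metric dimension at most $Ckp$ in the sense of \citet{Bi}. We make no such claim for the whole of $\D_{p,k}$. This is why our estimator needs a preliminary stage.

\section{Statistical estimation}\label{s:stat}
Let $N_1,\dots,N_n$ be independent random subsets of $\{1,\dots,p\}$ with common distribution $\Pi$, which need not be determinantal.

\subsection{The estimator}\label{s:est}
Let $L\ge1$ be the smallest integer such that $2^{-L-1}k\le1$. Set $s_l=2^{-l-2}k$ for $0\le l<L$ and $s_L=0$. The pseudo-distances
\[
\rho_l(K,K')=\TV(\Pi_K^{s_l},\Pi_{K'}^{s_l})
\]
are nondecreasing in $l$. Let $\eta=\eps_0^2/15$ and let $\mathcal N_l$ be a maximal subset of $\G$ whose mutual $\rho_l$-distances exceed $\eta$. For a set $A$ of configurations, let $\widehat P_l(A)$ be the average over $i\le n/2$ of the probability that noise of level $s_l$ sends $N_i$ into $A$.

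We define $\widehat K_0,\dots,\widehat K_L$ by the minimum distance method of \citet{Y}. The candidates are $\mathcal C_0=\mathcal N_0$ and, for $l\ge1$, $\mathcal C_l=\{K\in\mathcal N_l,\ \rho_{l-1}(K,\widehat K_{l-1})\le8\eta\}$. The matrix $\widehat K_l$ minimizes over $K\in\mathcal C_l$ the quantity
\[
\max_A|\Pi_K^{s_l}(A)-\widehat P_l(A)|,
\]
where $A$ ranges over the sets $\{\Pi^{s_l}_{K'}>\Pi^{s_l}_{K''}\}$ with $K',K''\in\mathcal C_l$. Finally, $\widehat\Pi$ is the $T$-estimator of \citet{Bi}, computed from the remaining observations on the model
\[
\mathcal S=\{P\in\D_{p,k},\ h(P,\Pi_{\widehat K_L})\le\eps_0\}.
\]
When $n=1$, we take for $\widehat\Pi$ any element of $\D_{p,k}$.

\subsection{The main result}
\begin{thm}\label{t:main}
For all $1\le k<p$ and $n\ge1$, there is an estimator $\widehat\Pi$ with values in $\D_{p,k}$ such that, for every distribution $\Pi$ on the subsets of $\{1,\dots,p\}$,
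\begin{equation}\label{e:oracle}
\E\big[h^2(\Pi,\widehat\Pi)\big]\le C\left[\inf_{P\in\D_{p,k}}h^2(\Pi,P)+\frac{k(p-k)}n\right].
\end{equation}
Moreover, the infimum being taken over all estimators,
\[
\frac1C\left(1\wedge\frac{k(p-k)}n\right)\le\inf_{\widetilde\Pi}\sup_{\Pi\in\D_{p,k}}\E\big[h^2(\Pi,\widetilde\Pi)\big]\le C\left(1\wedge\frac{k(p-k)}n\right).
\]
The lower bound already holds for real kernels.
\end{thm}

For $\eps$ below a universal constant, the number of observations needed to reach a risk $\eps^2$ is therefore of order $k(p-k)/\eps^2$. By \eqref{e:oracle}, the risk keeps this order when a proportion $\eps^2$ of the distribution is replaced by an arbitrary one. We do not know whether the rate $p^2/n$ holds uniformly in $p$ and $n$ over all kernels. Our proof that conditioning preserves distances relies on the identity $K^2=K$.

\section{Proofs}\label{s:proofs}
\subsection{Proof of Proposition~\ref{p:comp}}
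For a Hermitian matrix $K$ and $|J|=4$, let $\kappa_J(K)$ be the sum of $2\Re(K_{ab}K_{bc}K_{ce}K_{ea})$ over the three unoriented cycles $(a,b,c,e)$ on $J$.

\begin{lem}\label{l:cum}
If two kernels satisfy $h(\Pi_K,\Pi_{K'})\le\eps\le1/6$, then $\sum_J(\kappa_J(K)-\kappa_J(K'))^2\le C\eps^2$.
\end{lem}

\begin{proof}
We start with a variance bound. Let $T=\sum_{|J|\le4}t_J\prod_{j\in J}x_j$ and $\varphi(M)=\sum_Jt_J\det M_{J,J}$. Given a kernel $M$, write $\varphi(M+Z)-\varphi(M)=\sum_{j=1}^4\varphi_j(Z,\dots,Z)$ with multilinear forms $\varphi_j$, and let $\|\varphi_j\|$ be the Euclidean norm of their coefficients. We claim that
\begin{equation}\label{e:var}
\operatorname{Var}_{\Pi_M}(T)\le C\sum_j\|\varphi_j\|^2.
\end{equation}
Every kernel is a principal submatrix of a projection, so we may assume that $M=UU^*$ with $(U\ U')$ unitary. For a matrix $z$ and $V=U+U'z$, the Cauchy--Binet formula gives
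\[
\sum_xT(x)\,\overline{\det U_x}\,\det V_x=\varphi(VU^*)=\varphi(M+U'zU^*).
\]
Now $\wedge V=\sum_{|A|=|B|}\pm\det(z_{A,B})\,\psi_{A,B}$, where the exterior products $\psi_{A,B}$ of the columns of $(U\ U')$ form an orthonormal basis and $\psi_{\varnothing,\varnothing}=\wedge U$. Distinct minors of $z$ have no common monomial. By Parseval's identity, the variance of $T$ is thus at most the sum of the squared moduli of the nonconstant coefficients of the above polynomial in $z$. Since $z\mapsto U'zU^*$ is an isometry, \eqref{e:var} follows.

We next use the formula of \citet{Go} for cumulants. Four independent copies $x^1,\dots,x^4$ of $\Pi_K$ form a determinantal process with kernel $M=K^{\oplus4}$. For a real unit vector $(c_J)_{|J|=4}$, take $T=\sum_Jc_J\prod_{j\in J}\sum_{l=1}^4\mathrm i^lx_j^l$. Then
\[
\varphi(M)=\sum_{\sigma\in\mathfrak S_4}\operatorname{sgn}(\sigma)\sum_vc_{\{j_1,\dots,j_4\}}\,\mathrm i^{\,l_1+\dots+l_4}\prod_{u=1}^4M_{v_u,v_{\sigma(u)}},
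\]
where $v_u=(j_u,l_u)$ and $j_1<\dots<j_4$. Replace $M$ by $M+Z$, fix $\sigma$, and consider the term in which $Z$ is chosen for $u$ in a set $\mathcal U$. On a cycle of $\sigma$ that avoids $\mathcal U$, the $l_u$ must coincide. Summing over their common value gives zero unless the cycle has length four. For $\mathcal U=\varnothing$ we get $\E T=-4\sum_Jc_J\kappa_J(K)$.

For $\mathcal U\ne\varnothing$, only the terms in which every cycle meets $\mathcal U$ remain. Their factors $M$ form paths, and their coefficients are obtained by summing over the interior vertices of these paths. The matrix $(|M_{vv'}|^2)$ is substochastic, so the same sum of $\prod_{u\notin\mathcal U}|M_{v_u,v_{\sigma(u)}}|^2$ is at most $1$. By Cauchy--Schwarz, $\|\varphi_j\|\le C$. Hence $T$ has variance at most $C$ under $K$, and likewise under $K'$. The two product measures are within Hellinger distance $2\eps$, so Cauchy--Schwarz gives $|\E T-\E'T|\le2\sqrt2\eps\,(C+|\E T-\E'T|)$. We conclude by optimizing over $(c_J)$.
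\end{proof}

We turn to the proposition. We may assume that $m$ is large and that $m^{-10}\le\eps\le1/12$. Let $\mathcal K$ be a maximal $C_1\sqrt m\,\eps^{1/4}$-separated subset of the set to be covered, with $C_1$ large. Draw an element of $\mathcal K$ uniformly and round it to a Hermitian matrix $H$ with entries in $m^{-12}\Z[\mathrm i]$. Fix $K_0\in\mathcal K$ and put $F_J=\kappa_J-\kappa_J(K_0)$. By Lemma~\ref{l:cum}, $\sum_JF_J(H)^2\le C\eps^2$.

We first make the entries almost independent, by the pinning argument of \citet{Mo} and \citet{RT}. Let $a_r\le C\log m$ be the entropy of $H_{ij}$ given $r$ rows, averaged over all choices of $r+2$ distinct indices. There is an $r\le\sqrt m$ with $a_r-a_{r+2}\le C\vartheta^2$, where $\vartheta=m^{-1/4}\sqrt{\log m}$. Among the six entries above the diagonal of $H_{J,J}$, any five lie in two rows that do not contain the sixth. Given $r$ rows outside $J$, the relative entropy of the law of these six entries with respect to the product of its marginals is thus at most $6(a_r-a_{r+2})$ on average. By Pinsker's inequality, we can fix $r$ rows so that the expected total variation distance $\vartheta_J$ between these two conditional laws has average at most $C\vartheta$ over the sets $J$ that avoid these rows.

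Let $H'$ be a conditionally independent copy of $H$ given the $r$ rows, and let $D=H-H'$. Fix a cycle $(a,b,c,e)$ on such a set $J$. Form sixteen hybrids of $H_{J,J}$ by taking a subset of the four edges of the cycle from $H'$. The law of each hybrid is within $3\vartheta_J$ of that of $H_{J,J}$, as far as off-diagonal entries are concerned. Each of the two other cycles contains only two of the four edges, so the alternating sum of $F_J$ over the hybrids is $2\Re(D_{ab}D_{bc}D_{ce}D_{ea})$. For every $\zeta>0$, summing over distinct indices, we get
\[
\sum\E\min\{|\Re(D_{ab}D_{bc}D_{ce}D_{ea})|,\zeta^4\}^2\le C(\eps^2+\vartheta m^4\zeta^8).
\]

Let $B$ be obtained from $D$ by setting the diagonal to zero and truncating the moduli at $\zeta$, the arguments being unchanged. The matrices $U=(|B_{ij}|^2)$ and $V=(B_{ij}^2)$ are Hermitian. Hence
\[
2\sum_{a,b,c,e}\big(\Re(B_{ab}B_{bc}B_{ce}B_{ea})\big)^2=\tr U^4+\tr V^4\ge(\|B\|^2/m)^4 .
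\]
Repeated indices contribute at most $Cm^3\zeta^8$. Choosing $\zeta^8=\eps^2/(\vartheta m^4)$, we obtain $\E\|B\|^2\le Cm\sqrt\eps$. At most $\|B\|^2/\zeta^2$ entries are truncated. So, with probability at least $1/2$, $H$ is within $C\sqrt m\,\eps^{1/4}$ of $H'$ after at most $Cm^2\vartheta^{1/4}$ entries of $H'$ have been corrected, the diagonal included.

The same holds when $H'$ is replaced by a suitable deterministic function of the $r$ rows. For $C_1$ large, half of the elements of $\mathcal K$ are then identified by these rows and by the positions and values of the corrections. Therefore
\[
\log|\mathcal K|\le C(m^{3/2}+m^2\vartheta^{1/4})\log m\le Cm^{2-1/17}.
\]

\subsection{Proof of Proposition~\ref{p:half}}
Let $M$ be the size of a maximal $t/4$-separated subset $\F_0$ of $\F$. We must show that $\log M\le Cd\,m_0^{-1/30}$, and may assume that $M>16$. Set $\sigma^2=t^2/\log M$. The constants $C$ below do not depend on $\delta$, which is taken small enough.

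\step{Step 1. A sub-Gaussian prior.}
Fix $K\in\F$ and let $Z(K')=(I-K)K'K$. The part of $K'-K$ that commutes with $K$ is $(I-2K)(K'-K)^2$. On $\F$, this is a $1/2$-Lipschitz function of $K'$. It follows that $\|Z(K')-Z(K'')\|\ge\|K'-K''\|/2$.

Let $\pi$ maximize $G(\pi)=\operatorname{Ent}(\pi)+\|\E_\pi Z\|^2/(2\sigma^2)$ over probabilities on $\F_0$, where $\operatorname{Ent}$ is the Shannon entropy. By the Gibbs variational formula, $\log\sum_{\F_0}e^{\<Y,Z\>}\le G(\pi)+\sigma^2\|Y\|^2/2$ for every $Y$. At $Y=\E_\pi Z/\sigma^2$, equality is attained by $\pi$, which is thus proportional to $e^{\<Y,Z\>}$. From now on $K'$ has law $\pi$, and $X=Z(K')-\E Z$. We have shown that
\begin{equation}\label{e:subg}
\E e^{\<Y,X\>}\le e^{\sigma^2\|Y\|^2/2}\quad\text{for all }Y.
\end{equation}
Since $\|Z\|\le t$, comparison with the uniform law gives $\operatorname{Ent}(\pi)\ge\frac12\log M$. No atom of $\pi$ can then exceed $3/4$, so $\E\|X\|^2\ge t^2/512$. Therefore
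\begin{equation}\label{e:start}
\E\<X,K'^{(s)}-K\>=(1-\varrho)\E\|X\|^2\ge t^2/1024,\qquad\|X\|\le2t .
\end{equation}

\step{Step 2. A single query.}
In this step only, $K$ is any projection and $K'$ any kernel of the same size. Let $\Delta=K'-K$. Fix a coordinate $a$ with basis vector $e$, and set
\[
q=K_{aa},\quad f=(I-K)e,\quad g=Ke,\quad z=\Delta e,\quad r_a=f^*K'f+g^*(I-K')g .
\]
We have $r_a=f^*\Delta f-g^*\Delta g=e^*(\Delta^2+K'-K'^2)e$. Consequently
\begin{equation}\label{e:r}
\|z\|^2,\ \|\Delta f\|^2,\ \|\Delta g\|^2\le r_a,\qquad\|\Delta\|^2\le\tau:=\sum_ar_a=\tr((I-2K)\Delta).
\end{equation}
Assume that $r_a\le1/16$. Let $\iota$ be the more likely value of $x_a$ under $\Pi_K$, with $\iota=0$ in case of a tie. A \emph{query at $a$} returns a click with probability $1/2$ if $x_a=\iota$, and is silent in all other cases. For either answer, let $w_0,w_1$ be its probabilities given $x_a=0,1$. Let $c,c'$ be its probabilities under $\Pi_K,\Pi_{K'}$, and
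\[
\xi=\frac{w_1-w_0}c,\qquad\xi'=\frac{w_1-w_0}{c'},\qquad\gamma=\frac{\sqrt{w_0w_1}}c .
\]
Then $c\ge1/4$, $c'=c(1+\xi\Delta_{aa})\ge1/8$, $|\xi|\le2$ and $|\xi'|\le4$. When $x$ has law $\Pi_{K'}$,
\begin{equation}\label{e:xi}
\E\xi'=0,\qquad|\E\xi|\le4|\Delta_{aa}|\le4\sqrt{r_a}.
\end{equation}

Placing $a$ last, write
\[
K=\begin{pmatrix}A&u\\u^*&q\end{pmatrix},\qquad K^+=\begin{pmatrix}A-\xi uu^*&\gamma u\\\gamma u^*&w_1q/c\end{pmatrix},\qquad B=\begin{pmatrix}I&0\\-\xi u^*&\gamma\end{pmatrix}.
\]
Schur's formula shows that the principal minors of $K^+$ are the inclusion probabilities of $\Pi_K$ given the answer. So this conditional law is $\Pi_{K^+}$, and $K^+$ is a projection of the same rank. The conditional kernel $K'^+$ is defined in the same way from $K'$ and $c'$. Block multiplication gives
\begin{equation}\label{e:upd}
K'^+-K^+=B^*(\Delta-\xi'zz^*)B,\qquad KB=BK^+,\qquad BB^*=I+\xi(ff^*-gg^*).
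\end{equation}
For the last two identities, use $Au=(1-q)u$, $\|u\|^2=q(1-q)$ and $\gamma^2=(1-\xi q)(1+\xi(1-q))$. It follows that
\begin{equation}\label{e:tau}
\tau^+-\tau=\xi(f^*\Delta f+g^*\Delta g)-\xi'z^*(I-2K)z-\xi\xi'(|f^*z|^2+|g^*z|^2).
\end{equation}
This increment is at most $Cr_a$ in absolute value. Its mean is at most $4r_a^{3/2}$, since $\xi\xi'\ge0$.

Call $Y$ \emph{tangent at $K$} if $Y=(I-K)YK$. In this case $Y^+=B^*YB$ is tangent at $K^+$, and
\[
\widetilde Y:=BY^+B^*=Y+\xi(fe^*Y-Yeg^*)-\xi^2Y_{aa}\,fg^* .
\]
We have $\|Y^+\|^2=\<\widetilde Y,Y\>$ and $\<Y^+,\Delta^+\>=\<\widetilde Y,\Delta-\xi'zz^*\>$. By \eqref{e:r} and \eqref{e:xi},
\begin{align}
\E\|Y^+\|^2&\le\|Y\|^2+4\sqrt{r_a}\,(\|Ye\|^2+\|Y^*e\|^2),\label{e:Y}\\
|\E\<Y^+,\Delta^+\>-\<Y,\Delta\>|&\le Cr_a(\|Ye\|+\|Y^*e\|)+C|Y_{aa}|\sqrt{qr_a}.\label{e:corr}
\end{align}

\step{Step 3. The exploration.}
We now chain queries, in the spirit of the localization schemes of \citet{CE}. Given $K'$, draw $x$ from $\Pi^s_{K'}$. Add empty coordinates so that the total number is $4^Jm_0\in[p,4p)$. Start from $K_0=K\oplus0$, $K_0'=K'^{(s)}\oplus0$ and $W_0=(I_p\ 0)$. Each query updates $K_j,K_j'$ as in Step~2, and $W_{j+1}=W_jB$. Then $KW_j=W_jK_j$, and $X_j=W_j^*XW_j$ is tangent at $K_j$. We write $\Delta_j=K'_j-K_j$.

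A coordinate is \emph{dead} if it was added or has clicked. It then has the same deterministic value under both kernels, and its column in $W_j$ is zero. Dead coordinates can thus be discarded. Put $p_0=p$, $p_1=k$ and, omitting the index $j$,
\[
v_a^0=(I-K)We_a/\sqrt p,\qquad v_a^1=KWe_a/\sqrt k,\qquad S^i=\sum_av_a^iv_a^{i*}\quad(i=0,1).
\]
By \eqref{e:upd}, a query at $a$ adds $\pm\xi v_a^iv_a^{i*}$ to $S^i$.

The exploration consists of phases with $m=4^Jm_0,\dots,4m_0,m_0$ coordinates. Phase $m$ has $100m$ queries. Each is made at a coordinate $a$ drawn uniformly among those, dead or not, that satisfy
\begin{equation}\label{e:adm}
\|v_a^0\|^2\le\frac{64}m,\quad\|v_a^1\|^2\le\frac{64}m,\quad(K_j)_{aa}\le\frac{32k}m,\quad r_a\le\theta_m:=\frac{128\,t^2}{m_0}\Big(\frac{m_0}m\Big)^{1/4}.
\end{equation}
Before the next phase we discard the first $3m/4$ dead coordinates, and we stop if there are not enough of them. We also stop if, at the start of phase $m$ or after one of its queries, one of the following conditions fails:
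\begin{equation}\label{e:stop}
\tau\le4t^2,\qquad\tr S^i\le2,\qquad\|S^i\|_\op\le m^{1/100}/(m\wedge p_i)\qquad(i=0,1).
\end{equation}
After a stop, all quantities are frozen. Before it, each of the first three conditions in \eqref{e:adm} excludes at most $m/32$ coordinates, and the last one at most $(m/32)(m_0/m)^{3/4}$. In particular, each coordinate is drawn with probability at most $2/m$. Summing over phases,
\[
\sum_m\sqrt{\theta_m}\le C\sqrt\delta,\qquad\sum_m\theta_m\le Ct^2/m_0 .
\]
Thus \eqref{e:Y} has the following consequence, conditionally on $K'$ and on the past:
\begin{equation}\label{e:contr}
\text{transporting a tangent matrix by }Y\mapsto Y^+\text{ up to any later time at most doubles }\E\|Y\|^2 .
\end{equation}
In particular $\E\|X_j\|^2\le8t^2$. Also, $\|\Delta_j\|^2\le\tau\le5t^2$ at all times, by \eqref{e:tau}.

\step{Step 4. The probability of stopping is at most $C/m_0$.}
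We work given $K'$. While more than $m/4$ coordinates are alive, a query kills one with probability at least $1/64$. A comparison with the binomial law shows that phase $m$ produces too few dead coordinates with probability at most $C/m$.

Initially $\tau\le t^2+2s\le3t^2$. By \eqref{e:tau}, its conditional mean increments add up to at most $C\sqrt\delta\,t^2$, and its conditional variances to at most $Ct^2\sum_m\theta_m\le Ct^4/m_0$. Similarly, $\tr S^i$ starts below $1$, and the corresponding sums are at most $C\sqrt\delta$ and $C/m_0$. Doob's inequality takes care of the first two conditions in \eqref{e:stop}.

For the third one, fix $m$ and $i$. Put $\mu=m\wedge p_i$, $A=I+\mu S^i$ and $\Psi=\tr(A^{200}-I)$. Initially $\Psi\le C\mu$. In a phase $m'\ge m$, a query adds $\pm\mu\xi vv^*$ to $A\ge I$, where $v=v_a^i$ and $\mu\|v\|^2\le64m/m'$. Expanding the power and using \eqref{e:xi}, the mean increment of $\Psi$ given $a$ is at most
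\[
C\big(\sqrt{\theta_{m'}}+m/m'\big)\,\mu\,v^*A^{199}v .
\]
Moreover $\sum_a\mu\,v_a^{i*}A^{199}v_a^i=\tr(A^{200}-A^{199})\le\Psi$. Each query thus multiplies $\Psi$, in conditional mean, by at most $1+C(\sqrt{\theta_{m'}}+m/m')/m'$. The product of these factors is at most $C$. By the maximal inequality for nonnegative supermartingales, $\Psi$ stays below $m^2$ until the end of phase $m$, except with probability $C/m$. Since $\|\mu S^i\|_\op^{200}\le\Psi$, it remains to sum over the phases.

\step{Step 5. Matrices with short descriptions.}
The \emph{record} is the sequence of queried coordinates and answers, a stop being written in place of the next query. It determines $K_j$ and $W_j$. Let $j$ be a time of phase $m$. Let $Y$ be a function of $K'$ and of the record up to time $j$, with $\|Y\|\le1$, which vanishes if the exploration has stopped. Assume that $Y$ belongs to a list of at most $e^\ell$ matrices determined by this record. We claim that
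\begin{equation}\label{e:short}
\E\<X_j,Y\>\le C\sigma\Lambda_m\sqrt{\ell+m},\qquad\Lambda_m^2=\frac{d\,m^{1/50}}{m\,(m\wedge k)} .
\end{equation}
We may assume that $Y$ is tangent at $K_j$. Let $R=W_jYW_j^*$, so that $\<X_j,Y\>=\<X,R\>$. Under \eqref{e:stop}, every tangent matrix $Y'$ satisfies
\begin{equation}\label{e:W}
\|WY'W^*\|^2\le d\,\|S^0\|_\op\|S^1\|_\op\|Y'\|^2\le4\Lambda_m^2\|Y'\|^2 .
\end{equation}

We compare the record with a reference law that does not involve $K'$. Under this law, before each query of phase $m'$ we stop with probability $1/m'$, or surely if it is impossible to continue. Otherwise we draw $a$ uniformly under the first three conditions of \eqref{e:adm}, and the answer with probability $c$. The choice of $a$ costs at most $C(m_0/m')^{3/4}$ in relative entropy. The answer costs at most $4\Delta_{aa}^2\le4r_a$, which is at most $Ct^2/m'$ on average over $a$. The decisions to stop cost at most $C\log m'$ per phase. As $t^2\le m_0$, phase $m'$ costs at most $Cm_0^{3/4}m'^{1/4}$ in total.

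The early phases are expensive, and we share their cost by branching. Number the phases up to the current one by $i=0,\dots,b$, so that phase number $i$ has $m_i=4^{b-i}m$ coordinates. Given $K'$, generate the record of the first phase once. Continue each copy of a phase by two conditionally independent copies of the next one, according to the law of the record given $K'$. Each of the $2^b$ leaves gives a copy of $R$. Let $\overline R$ be their average. It is determined by the records and by the positions of the matrices $Y$ in their lists. With a uniform reference law for these positions, the total relative entropy is at most
\[
\mathcal I=2^b\ell+C\sum_{i\le b}2^i\,2^{(b-i)/2}m\le C2^b(\ell+m).
\]

For two independent uniform leaves, the last common phase has number $i$ with probability at most $2^{-i}$. In that case the expected inner product of their matrices is $\E\|R_i\|^2$, where $R_i$ is the expectation of $R$ given $K'$ and the record through that phase. By \eqref{e:contr} and duality, $R_i$ is zero or equals $WY'W^*$, with $W$ taken at the end of that phase, $Y'$ tangent and $\|Y'\|^2\le2$. Using \eqref{e:W} and $\Lambda_{4m}^2\le\Lambda_m^2/3$, we get
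\[
\E\|\overline R\|^2\le8\sum_{i\le b}2^{-i}\Lambda_{m_i}^2\le C2^{-b}\Lambda_m^2 .
\]
As in \citet{XR}, the Donsker--Varadhan formula and \eqref{e:subg} give
\[
\lambda\E\<X,\overline R\>\le\mathcal I+\tfrac12\lambda^2\sigma^2\E\|\overline R\|^2\quad\text{for all }\lambda>0 .
\]
Optimizing over $\lambda$ proves \eqref{e:short}.

\step{Step 6. Conclusion.}
Apply \eqref{e:short} to a $1/2$-net of the unit ball of diagonal matrices, for which $\ell\le Cm$. In phase $m$, this gives $\E[\|\diag X_j\|;\text{ no stop}]\le C\sigma\Lambda_m\sqrt m$. By \eqref{e:corr}, \eqref{e:adm} and Cauchy--Schwarz, the conditional mean increment of $\<X_j,\Delta_j\>$ is in absolute value at most
\[
\frac{Ct}m\Big(\sqrt{\theta_m}\,\|X_j\|+\sqrt{(m\wedge k)/m}\;\|\diag X_j\|\Big).
\]
Let $T$ be the final time. Summing over the queries and using \eqref{e:start},
\begin{equation}\label{e:low}
\E\<X_T,\Delta_T\>\ge t^2/1024-C\sqrt\delta\,t^2-C\sigma t\sqrt d\,m_0^{-49/100}.
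\end{equation}

We now use the assumption on $Q$. Given $K'$ and $x$, the probability of a record $\omega$ is a product of two factors. One does not depend on $x$. The other is the product $w_\omega(x)$ of the probabilities of the answers, and does not depend on $K'$. Let $Q^\omega$ be the probability proportional to $w_\omega Q$, chosen arbitrarily if $w_\omega Q=0$. Fix $K'$ and apply the same exploration rule to $x\sim\Pi^s_{K'}$ and to $x\sim Q$. The two joint laws $P,\widetilde Q$ of $(\omega,x)$ are within Hellinger distance $\eps$, and
\[
\sqrt{P(\omega)}\,\big\|\sqrt{P(\cdot\mid\omega)}-\sqrt{Q^\omega}\big\|\le2\Big\|\sqrt{P(\omega,\cdot)}-\sqrt{\widetilde Q(\omega,\cdot)}\Big\| .
\]
Hence $h(P(\cdot\mid\omega),Q^\omega)\le\sqrt\eps$ except with probability $4\eps$. Let $\Omega$ be the event that this holds and that there is no stop. Then $\P(\Omega^c)\le C\delta$.

On $\Omega$, the marginal of $P(\cdot\mid\omega)$ on the last $m_0$ coordinates is $\Pi_{K'_T}$. By Proposition~\ref{p:comp}, $\Delta_T$ is within $C(\sqrt{m_0}\,\eps^{1/8}+m_0^{-2})\le C\delta t$ of a matrix $\widehat\Delta$ from a list of size $\exp(Cm_0^{2-1/17})$ determined by $\omega$. Apply \eqref{e:short} with $Y=\widehat\Delta/(3t)$ on $\Omega$ and $Y=0$ elsewhere. Since $\E\|X_T\|^2\le8t^2$ and $\|\Delta_T\|^2\le5t^2$,
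\[
\E\<X_T,\Delta_T\>\le C\sqrt\delta\,t^2+C\sigma t\sqrt d\,m_0^{1/100-1/34}.
\]
For small $\delta$, a comparison with \eqref{e:low} yields $t\le C\sigma\sqrt d\,m_0^{-1/60}$. This is the required bound on $\log M=t^2/\sigma^2$.

\subsection{Proof of Theorem~\ref{t:list}}
Split the set by (V2). Starting from the bound $t=\sqrt{2k}$ on the diameters, halve $t$ as long as it exceeds $\max\{\sqrt s,\eps^{1/24},1/k\}$. There is a bounded number of steps with $\delta\le t\le1$ or $t^2>\delta k$, and for these we use (V1). For the others, take $m_0=\lceil\max\{t^2/\delta,1/t\}\rceil$. Then $1/\delta\le m_0\le k$. If $\eps_0$ is small, $m_0/t^2\le2\eps^{-1/8}$ and so $\sqrt{m_0}\,\eps^{1/8}\le\sqrt2\,\eps^{1/16}t\le\delta t$. Proposition~\ref{p:half} applies, and the sum of $m_0^{-1/30}$ over these steps is at most $C$.

\subsection{Proof of Proposition~\ref{p:round}}
Let $K=\Phi\Phi^*\in\G$. We have $K^{(s)}(I-K^{(s)})^{-1}=\ell_0I+\ell_1K$ with $\ell_0=s/(p-s)$ and $1+\ell_0+\ell_1=k/s$. Hence $\Pi_K^s=f_{\Phi,\Phi}$, where
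\[
f_{U,V}(x)=\frac{\det(\ell_0I+\ell_1U_xV_x^*)}{(1+\ell_0)^{p-k}(k/s)^k}.
\]
Let $U,V$ be independent unbiased random roundings of $\Phi$, entry by entry, to neighbouring points of the grid $\sigma\Z[\mathrm i]$. Put $\beta^2=\ell_0/\ell_1\ge s^2/d$ and
\[
G=\begin{pmatrix}\beta I&\Phi_x\\-\Phi_x^*&\beta I\end{pmatrix}^{-1},\qquad H=\begin{pmatrix}0&(U-\Phi)_x\\-(V-\Phi)_x^*&0\end{pmatrix}.
\]
Then $f_{U,V}(x)/\Pi_K^s(x)=\det(I+GH)$. Also $G^*G=A\oplus B$, with $A=(\beta^2I+\Phi_x\Phi_x^*)^{-1}$ and $B=(\beta^2I+\Phi_x^*\Phi_x)^{-1}$. The entries of $H$ are independent and centered, with variances at most $\sigma^2$. Distinct monomials in $\det(I+GH)=\sum_{J,J'}\det G_{J,J'}\det H_{J',J}$ are thus orthogonal. Writing $e_r$ for the elementary symmetric functions of the eigenvalues, we obtain
\[
\E|\det(I+GH)-1|\le\Big(\sum_{r\ge1}r!\,\sigma^{2r}e_r(A\oplus B)\Big)^{1/2}\le\sum_{i+j\ge1}(\sqrt2\sigma)^{i+j}\sqrt{i!\,e_i(A)\;j!\,e_j(B)} .
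\]

Now let $x\sim\Pi_K^s$. The identity $\sum_x\det M_{x,x}=\det(I+M)$ gives
\[
\E\det(I+u\beta^2A)=\det\big(I+u\ell_0(I-K^{(s)})\big),\qquad\E\det(I+u\beta^2B)=\big(1+u(1+\ell_0)s/k\big)^k .
\]
Comparing coefficients, $\E[i!\,e_i(A)]$ and $\E[i!\,e_i(B)]$ are at most $(2s/\beta^2)^i\le(2d/s)^i$. By Cauchy--Schwarz,
\[
\E\sum_x|f_{U,V}(x)-\Pi_K^s(x)|\le\sum_{i+j\ge1}\big(2\sigma\sqrt{d/s}\big)^{i+j}\le\eta\qquad\text{for }\sigma=\frac\eta{10}\sqrt{s/d}.
\]
Assign to each $K$ a pair $(U,V)$ that achieves this bound. Two kernels with the same pair have noisy laws within $\eta$ in total variation. The matrices $\Phi$ can be chosen in a common ball of radius $3\sqrt s$, so $U$ and $V$ lie in a ball of radius $4\sqrt s$. By a volume argument, this ball contains at most $(C/\eta)^{2d}$ grid points.

\subsection{Proof of Theorem~\ref{t:loc}}
We reduce the problem to a family of polynomials and count dimensions. The following lemma is a version of the rank argument for perturbed identity matrices; see \citet{Al}.

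\begin{lem}\label{l:rank}
Let $Q_1,\dots,Q_M$, $M\ge2$, be nonnegative vectors such that $\eps/2\le\|\sqrt{Q_i}-\sqrt{Q_j}\|\le5\eps$ for $i\ne j$. Every function on $\{Q_1,\dots,Q_M\}$ is the restriction of a polynomial of degree at most $C\log M$.
\end{lem}

\begin{proof}
Let $\lambda=8\eps^{-2}\log(4M)$. For a complex vector $v$, let $P_v$ be the complex measure that gives mass $\prod_xe^{-\lambda v_x}(\lambda v_x)^{y_x}/y_x!$ to each vector $y$ of nonnegative integers. The Hellinger affinity between the Poisson laws $P_{Q_i}$ and $P_{Q_j}$ is at most $1/(4M)$. The maximum likelihood partition $(A_i)$ therefore satisfies $P_{Q_j}(A_j)\ge3/4$.

The $\ell_1$ norm of $P_v$ is $\exp(\lambda\sum_x(|v_x|-\Re v_x))$. Take $v=Q_1+z(Q_j-Q_1)$ with $|z|=2$. Where $|Q_j-Q_1|\le Q_1/4$, we have $|v|-\Re v\le4(Q_j-Q_1)^2/Q_1$. Elsewhere, $|v|-\Re v\le4|Q_j-Q_1|$. Both bounds are at most $C(\sqrt{Q_j}-\sqrt{Q_1})^2$, so the norm of $P_v$ is at most $M^C$.

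Let $T_i$ be the Taylor polynomial of degree $D$ of $v\mapsto P_v(A_i)$ at $Q_1$. Cauchy's estimates give $\sum_i|T_i(Q_j)-P_{Q_j}(A_i)|\le2^{-D}M^C$, which is at most $1/4$ for some $D\le C\log M$. Each column of the matrix $(T_i(Q_j))$ is then within $3/4$ of that of the identity in $\ell_1$. This matrix is invertible, and the lemma follows.
\end{proof}

Let $\F\subset\G$ contain one kernel for each element of the separated set.

\begin{lem}\label{l:par}
There exist $\F'\subset\F$ with $|\F'|\ge e^{-Cd}|\F|$ and a polynomial map $V:\R^{d'}\to\C^{p\times k}$ of degree at most $7$, with $d'=\lceil Cd/\sqrt k\,\rceil$, such that the range of each $K'\in\F'$ is spanned by the columns of a matrix $V(\theta)+Z$ satisfying
\begin{equation}\label{e:an}
\|\wedge(V(\theta)+zZ)\|\le3\|\wedge(V(\theta)+Z)\|\quad\text{for all }z\in\C,\ |z|\le\eps^{-1/3000}.
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $k\ge\eps^{-1/3000}$. Theorem~\ref{t:list} with $s=0$ provides a subset $\F'$ of diameter at most $\eps^{1/3000}\le1/2$. Fix $\Phi\Phi^*\in\F'$ and take $V\equiv\Phi$. By principal angles, the range of $K'\in\F'$ is that of $\Phi+Z$ with $\Phi^*Z=0$ and $\|Z\|\le\eps^{1/3000}$. Then \eqref{e:an} follows from $\|\wedge(\Phi+zZ)\|^2=\det(I+|z|^2Z^*Z)$.

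Suppose now that $k<\zeta^{-1/10}$, where $\zeta=\eps^{1/300}$. Fix $K\in\F$ and let $\nu_i=K_{ii}$. On the coordinates with $\nu_i>0$, set $\bar K'_{ij}=K'_{ij}/\sqrt{\nu_i\nu_j}$ for $K'\in\F$. The entries of $\bar K$ have modulus at most $1$.

\step{Cycles.}
Let $u=\sqrt\eps$. Assume that the principal minors of $\bar K'$ and $\bar K$ on four indices, written $1,2,3,4$ and possibly repeated, differ by at most $u$. The squared moduli of the entries then agree up to $Cu$, and so do the real parts of the products around triangles. Each triangle product of $\bar K'$ is thus within $C\sqrt u$ of that of $\bar K$ or of its conjugate.

Consider $\omega'=\bar K'_{12}\bar K'_{23}\bar K'_{34}\bar K'_{41}$. If $|\bar K_{13}|\ge u^{1/8}$, we use that $\omega'|\bar K'_{13}|^2$ is a product of two triangle products, and similarly if $|\bar K_{24}|\ge u^{1/8}$. Otherwise, the minor of order four determines $\Re\omega'$ up to $Cu^{1/4}$, while $|\omega'|^2$ is known up to $Cu$. In all cases, $\omega'$ is within $Cu^{1/8}\le C\zeta^{13}$ of one of four bounded numbers $\omega$ that do not depend on $K'$. If the last three entries of the cycle have modulus at least $\zeta$ in $\bar K$, we deduce that
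\begin{equation}\label{e:rect}
\Big|\bar K'_{12}-\frac{\omega}{|\bar K_{23}\bar K_{34}\bar K_{41}|^2}\,\bar K'_{32}\bar K'_{43}\bar K'_{14}\Big|\le C\zeta^7 .
\end{equation}

\step{Reference coordinates.}
Draw a set $A$ from $\Pi_K$ and, independently, a sample $B$ of $n_0=\lceil k^2/\zeta\rceil$ independent coordinates with law $\nu/k$. Say that $i$ and $a\in A$ are adjacent if $|\bar K_{ia}|\ge\zeta$. Call $i$ \emph{good for $K'$} if $\nu_i>0$ and both of the following hold.
\begin{itemize}
\item[(i)] Any two elements of $A$ adjacent to $i$ are adjacent to a common element of $B$.
\item[(ii)] The principal minors of order at most four of $\bar K'$ and $\bar K$ on $A\cup B\cup\{i\}$ differ by at most $u$.
\end{itemize}
Let $i$ have law $\nu/k$. Since $y(1-y)^{n_0}\le1/n_0$ on $[0,1]$, (i) fails with probability at most $k^2/n_0\le\zeta$. By Hadamard's inequality, a set $J$ lies in $A\cup B\cup\{i\}$ with probability at most $\prod_{j\in J}\nu_j(k+n_0+1)/k$. Moreover,
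\begin{equation}\label{e:l1}
\sum_{|J|=r}|\det K'_{J,J}-\det K_{J,J}|\le2k^r\TV(\Pi_{K'},\Pi_K)\le6k^r\eps .
\end{equation}
So (ii) fails with probability at most $C(k+n_0)^4\eps/u\le\zeta$. With probability at least $0.9$ over $(A,B)$, the coordinates that are not good have total $\nu$-mass at most $20k\zeta$. In particular, some coordinate is good.

If $A$ had law $\Pi_{K'}$, the mean of $\tr(\bar K'_{A,A})^{-1}=\sum_{a\in A}\nu_a\det K'_{A\setminus a,A\setminus a}/\det K'_{A,A}$ would be at most $k^2$. Under $\Pi_K$, this trace is therefore at most $10k^2$ with probability at least $0.8$. We can thus fix $(A,B)$ so that both properties hold for half of the elements of $\F$. We keep only these elements.

\step{Free entries.}
Let $\mathcal H$ be a maximal set of adjacent pairs in $B\times A$ that contains no $2\times2$ rectangle. If it has $f_i$ pairs in row $i$, then $\sum_i\binom{f_i}2\le\binom k2$. Hence $|\mathcal H|\le p+k\sqrt p$, as in \citet{KST}. For each row $i$ that has a neighbour in $A$, fix such a neighbour $b(i)$. Let $\theta$ consist of the real and imaginary parts of the entries of $\bar K'$ on $\mathcal H$ and on the pairs $(i,b(i))$. There are at most $Cd/\sqrt k$ of them.

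Every other adjacent pair in $B\times A$ completes a rectangle with three pairs of $\mathcal H$. By \eqref{e:rect}, its entry is within $C\zeta^7$ of a cubic polynomial in $\theta$. If $i$ is good and adjacent to $a\ne b(i)$, then (i) provides a rectangle through $(i,a)$, $(i,b(i))$ and two adjacent pairs of $B\times A$. By \eqref{e:rect} again, $\bar K'_{ia}$ is within $C\zeta$ of a polynomial of degree at most $7$ in $\theta$. If $i$ is good and not adjacent to $a$, then $|\bar K'_{ia}|\le C\zeta$.

The rectangles are chosen independently of $K'$. The polynomials depend on $K'$ only through the choices of $\omega$, for which there are at most $4^{2d}$ possibilities. There are at most $2^p$ possible sets of good rows. Let $\F'$ be a largest class on which all these data are constant.

The columns of $V'=(K'_{ia}/\sqrt{\nu_a})_{i\le p,\,a\in A}$ span the range of $K'$, and $V'^*V'=\bar K'_{A,A}\ge I/(10k^2)$. Define $V(\theta)_{ia}$ as $\sqrt{\nu_i}$ times the above polynomial if $i$ is good and adjacent to $a$, and as $0$ otherwise. Let $Z=V'-V(\theta)$. Good rows contribute at most $Ck^2\zeta^2$ to $\|Z\|^2$. Any other row contributes at most $2kK'_{ii}$, for a total of at most $Ck^2\zeta$ by \eqref{e:l1}. For $|z|\le\zeta^{-1/10}$, the matrix $(V(\theta)+zZ)(V'^*V')^{-1/2}$ is thus within $Ck^2\zeta^{2/5}\le1/k$ of an isometry. This gives \eqref{e:an}, since $(1+1/k)^k\le3$.
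\end{proof}

Let $F(\theta,Z)$ be the sum of the coefficients of degree at most $6000$ of the polynomial $z\mapsto\wedge(V(\theta)+zZ)$. For $K'\in\F'$, set $\lambda=\|\wedge(V(\theta)+Z)\|^{-2}$ and $Q_{K'}=\lambda|F(\theta,Z)|^2$. By \eqref{e:an} and Cauchy's estimates, $\|\sqrt{Q_{K'}}-\sqrt{\Pi_{K'}}\|\le3\eps^2$. So Lemma~\ref{l:rank} applies to these $M=|\F'|$ vectors, if $M\ge2$.

The coordinates of $Q_{K'}$ are fixed polynomials. They have degree at most $C$ in the $2d+1$ real variables $(\lambda,Z)$, and at most $14k$ in $\theta$. Comparing dimensions, for some $D\le C\log M$,
\[
M\le\binom{2d+1+CD}{2d+1}\binom{d'+14kD}{d'} .
\]
For $y=(\log M)/d$, this implies $y\le C\log(e+Cy)+Ck^{-1/2}\log(e+Ck^{3/2}y)$. Hence $y\le C$, which proves the theorem.

\subsection{Proof of Theorem~\ref{t:main}}
By taking complements we may assume that $k\le p/2$, so that $d/2\le k(p-k)\le d$.

\step{The upper bound.}
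We first check that a $\rho_{l-1}$-ball of radius $15\eta$ contains at most $e^{Cd}$ points of $\mathcal N_l$, with the convention $\rho_{-1}=0$. For $l=0$ this follows from Proposition~\ref{p:round}, since $\G$ has diameter at most $\sqrt{2k}\le3\sqrt{s_0}$. For $l\ge1$, Theorem~\ref{t:list} splits the ball into $e^{Cd}$ sets of diameter at most $\max\{\sqrt{s_{l-1}},1\}$. If $l<L$, this equals $\sqrt{2s_l}$ and we apply Proposition~\ref{p:round}. If $l=L$, it equals $1$ and we apply (V1) and \eqref{e:lip}.

Let $K^\star\in\G$ minimize $h(\Pi,\Pi_K)$. We may assume that $\TV(\Pi,\Pi_{K^\star})\le\eta$ and that $n\ge C_2d$ for a large constant $C_2$, since \eqref{e:oracle} is trivial otherwise. Let $\mathcal C_l^\star$ be the deterministic set of the points of $\mathcal N_l$ within $15\eta$ of $K^\star$ for $\rho_{l-1}$. Consider the event that
\[
|\widehat P_l(A)-\Pi_{K^\star}^{s_l}(A)|\le2\eta
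\]
for all $l$ and all the sets $A$ of Section~\ref{s:est} defined by pairs in $\mathcal C_l^\star$. By Hoeffding's inequality, it fails with probability at most $2(L+1)\exp(Cd-2\lfloor n/2\rfloor\eta^2)\le C/n$.

On this event, we show by induction that $\rho_l(\widehat K_l,K^\star)\le7\eta$. The induction hypothesis gives $\mathcal C_l\subset\mathcal C_l^\star$. Since $\rho_{l-1}\le\rho_l$, it also shows that $\mathcal C_l$ contains a point $K$ with $\rho_l(K,K^\star)\le\eta$. The criterion is at most $3\eta$ at $K$, hence also at $\widehat K_l$. Therefore $\rho_l(\widehat K_l,K)\le6\eta$, which completes the induction. In particular $h(\Pi_{\widehat K_L},\Pi_{K^\star})\le\sqrt{7\eta}\le\eps_0$, that is, $\Pi_{K^\star}\in\mathcal S$.

We finally use the following result of \citet{Bi}. Suppose that for some $D\ge1$ and every $\alpha>0$, a model $\mathcal S$ has an $\alpha$-net with at most $e^{Dy^2}$ points in each Hellinger ball of radius $y\alpha$, for all $y\ge2$. Then there is an estimator based on $n'$ observations, with values in one of these nets, whose risk is at most $C[\inf_{P\in\mathcal S}h^2(\Pi,P)+D/n']$ for every $\Pi$. Our model $\mathcal S$ lies in a ball of radius $\eps_0$. By iterating Theorem~\ref{t:loc}, a maximal $\alpha$-separated subset of $\mathcal S$ has at most $y^{Cd}$ points in each ball of radius $y\alpha$. We may thus take $D=Cd$. Conditioning on the first half of the sample gives \eqref{e:oracle}.

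\step{The lower bound.}
Let $D=k(p-k)$ and $u=\frac14\min\{1,\sqrt{D/n}\}$. Consider the $2^D$ real $(p-k)\times k$ matrices $Z$ with entries $(1\pm u)/\sqrt D$. Let $P_Z\in\D_{p,k}$ correspond to the range of $\binom{I_k}{Z}$. By \eqref{e:lip}, $h^2(P_Z,P_{Z'})\le\|Z-Z'\|^2$. This is at most $1/(4n)$ when $Z$ and $Z'$ differ in one entry.

Let $x_0=\{1,\dots,k\}$, and let $x_{ia}$ be obtained from it by replacing $a$ with $k+i$. Since $\|Z\|^2\le2$,
\[
P_Z(x_0)=1/\det(I+Z^*Z)\ge e^{-2},\qquad Z_{ia}=\sqrt{P_Z(x_{ia})/P_Z(x_0)} .
\]
Hence $\|Z-Z'\|\le Ch(P_Z,P_{Z'})$ for all $Z,Z'$. In other words, $h^2(P_Z,P_{Z'})$ is at least $u^2/(CD)$ times the Hamming distance between the signs. Replacing an estimator by a nearest $P_Z$ and applying Assouad's lemma \citep[Theorem~2.12]{Ts}, we find that the minimax risk is at least $u^2/C$. \qed

\begin{thebibliography}{99}
\bibitem[Aaronson and Grewal(2021)]{AG} Aaronson, S. and Grewal, S. (2021). Efficient tomography of non-interacting fermion states. arXiv:2102.10458; also circulated as \emph{Efficient learning of non-interacting fermion distributions}.
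\bibitem[Alon(2009)]{Al} Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18:3--15.
\bibitem[Baraud(2013)]{B13} Baraud, Y. (2013). Estimation of the density of a determinantal process. \emph{Confluentes Math.}, 5(1):3--21. arXiv:1201.6551.
\bibitem[Baraud(2026)]{B26} Baraud, Y. (2026). Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426.
\bibitem[Birg\'e(2006)]{Bi} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42(3):273--325.
\bibitem[Brunel et~al.(2017)]{BMRU} Brunel, V.-E., Moitra, A., Rigollet, P., and Urschel, J. (2017). Rates of estimation for determinantal point processes. arXiv:1706.00961.
\bibitem[Chen and Eldan(2022)]{CE} Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{Proc. FOCS 2022}.
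\bibitem[Good(1975)]{Go} Good, I.~J. (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.}, 78:333--337.
\bibitem[Hough et~al.(2006)]{HKPV} Hough, J.~B., Krishnapur, M., Peres, Y., and Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probab. Surv.}, 3:206--229.
\bibitem[K\H{o}v\'ari et~al.(1954)]{KST} K\H{o}v\'ari, T., S\'os, V.~T., and Tur\'an, P. (1954). On a problem of K. Zarankiewicz. \emph{Colloq. Math.}, 3:50--57.
\bibitem[Montanari(2008)]{Mo} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19:385--403.
\bibitem[Raghavendra and Tan(2012)]{RT} Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA 2012}.
\bibitem[Tsybakov(2009)]{Ts} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
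\bibitem[Urschel et~al.(2017)]{UBMR} Urschel, J., Brunel, V.-E., Moitra, A., and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. arXiv:1703.00539.
\bibitem[Xu and Raginsky(2017)]{XR} Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. In \emph{Adv. Neural Inf. Process. Syst.}, 30.
\bibitem[Yatracos(1985)]{Y} Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13:768--774.
\end{thebibliography}

\end{document}
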